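# SHARP ONE-STEP ESTIMATES FOR DIAGONALLY STABILIZED PRIMAL-DUAL METHODS IN DEGENERATE NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicente and Wright modified the diagonal blocks of the primal-dual Newton matrix and obtained a quadratic decrease of the KKT residual $\mu$ for degenerate nonlinear programs, provided that the iterate is near a strictly complementary multiplier. We determine how far this estimate extends to a full neighborhood of the primal-dual solution set. Their algorithm can stall there, on a linear program in three variables. For each $p>1$, there is a linear program satisfying their assumptions on which no rule that chooses the diagonal entries and right-hand side componentwise gives a uniform one-step estimate $\mathcal O(\mu^p)$. Rules that compare components, but see the problem only through residuals, cannot give $\mathcal O(\mu^2)$ on all such problems. Both bounds are sharp: under second-order sufficiency, the first class attains $\mu^{1+\vartheta(\mu)}$ for any $\vartheta(\mu)\to0$, and the second attains $\omega(\mu)\mu^2$ for any $\omega(\mu)\to\infty$. We also obtain local quadratic convergence with one linear system per iteration, without strict complementarity or a constraint qualification, with a constant that depends on the starting point.

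**Key words.** Nonlinear Programming, Degeneracy, Primal-Dual Methods, Lower Bounds.

**AMS subject classifications.** 90C30, 90C51, 65K05

## 1. Introduction.

This paper concerns local methods for the problem

$$\min f(x),\quad\text{subject to } g(x)=0,\ x\ge0,\tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Let $w=(x,\lambda,z)$ and $\ell(w)=f(x)+g(x)^T\lambda-x^Tz$. The Karush-Kuhn-Tucker (KKT) conditions hold at $w$ exactly when the residual

$$\mu=\mu(w)=\|(\nabla_x\ell(w),\,g(x),\,\min(x,z))\|\tag{1.2}$$

is zero. For a solution $x^*$, we write $\mathcal S$ for the set of KKT points with $x=x^*$.

Many methods compute their step $\Delta w$ from a system of the form

$$\begin{bmatrix}\nabla^2_{xx}\ell&\nabla g&-I\\ \nabla g^T&-\delta I&0\\ \tilde Z&0&\tilde X\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta\lambda\\ \Delta z\end{bmatrix}=\begin{bmatrix}-\nabla_x\ell\\-g\\h\end{bmatrix},\tag{1.3}$$

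where $\tilde X=\operatorname{diag}(\tilde x)$ and $\tilde Z=\operatorname{diag}(\tilde z)$ have positive diagonals, $h\in\mathbb R^n$, and $\delta\ge0$. Vicente and Wright [14] take

$$\tilde x_i=\max(\mu_{\min},x_i),\quad\tilde z_i=\max(\mu_{\min},z_i),\quad h_i=\mu_c-x_iz_i,\quad\delta=0,\tag{1.4}$$

with $\mu_{\min}=\Theta(\mu)$ and $\mu_c=\mathcal O(\mu^2)$. They assume the Mangasarian-Fromovitz constraint qualification (MFCQ), strict complementarity, and second-order sufficiency, and they prove that

$$\mu(w+\Delta w)\le\kappa\,\mu(w)^2.\tag{1.5}$$

Their proof requires $w$ to be near a point of $\mathcal S$ whose multipliers for the active bounds are bounded away from zero. In [14, Section 5] they single out this restriction and suggest removing it by means of the linear programming subproblems of Wright [17]. We ask whether a better choice of the coefficients in (1.3) would remove it.

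Earlier work treats the boundary of the multiplier set in other ways. Ralph and Wright [10] stay away from it by enforcing centrality, and Yamashita and Yabe [19] control the barrier parameter and the line search; both assume strict complementarity. Stabilized sequential quadratic programming (Wright [16], Hager [5]) converges quadratically under second-order sufficiency alone, as Fernández and Solodov [3] showed; see also Gill, Kungurtsev, and Robinson [4]. Like the LP-Newton method of Facchinei, Fischer, and Herrich [1], it is based on inequality-constrained subproblems. Izmailov and Solodov [7] and Wright [18] identify the active set and pass to an equality-constrained problem. Their Newton iterations need only linear algebra, but do not themselves control the signs of the multipliers.

The closest negative results are those of Monteiro and Wright [9], who exclude superlinear convergence for a class of interior-point methods when no strictly complementary solution exists, and of Wächter and Biegler [15], who exhibit stalling far from a solution. Our examples have strictly complementary solutions, the failures occur arbitrarily close to $\mathcal S$, and the Newton matrix may be modified.

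We consider two classes of rules for choosing the coefficients.

- A rule is *residual-based* if $(\tilde x,\tilde z,h,\delta)$ is a function of $(x,z,\nabla_x\ell,\mu)$, the same function for all problems with $n$ variables.
- It is *componentwise* if, moreover, $\delta$ is a function of $(\mu,x^Tz)$ and
$$(\tilde x_i,\tilde z_i,h_i)=\phi\big(x_i,z_i,(\nabla_x\ell)_i,\mu,x^Tz\big),\qquad i=1,\dots,n,$$
for a single function $\phi$.

No continuity is required. At points with $(x,z)>0$, the componentwise rules include (1.4), the classical primal-dual step, Newton steps for the Fischer-Burmeister function and its smoothings, and regularized active-set steps based on thresholds [2], whenever the parameters of these methods are functions of $(\mu,x^Tz)$.

The table lists the one-step estimates that a rule can and cannot satisfy on a full neighborhood of $\mathcal S$, for all problems that meet Assumptions A.1–A.5 below. The constant and the neighborhood may depend on the problem. The negative entries hold even with the best possible step length.

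| Rule | Impossible | Attained |
|---|---|---|
| componentwise | $\mathcal O(\mu^p)$, for any $p>1$ | $\mathcal O(\mu^{1+\vartheta(\mu)})$, for any $\vartheta(\mu)\to0$ |
| residual-based | $\mathcal O(\mu^2)$ | $\mathcal O(\omega(\mu)\mu^2)$, for any $\omega(\mu)\to\infty$ |

The rule that attains the last entry looks for a gap in the sizes of the multipliers and sends those below the gap to zero. We borrow the use of gaps from the layered steps of Vavasis and Ye [13], and projection onto a guessed face from Ye [20].

Section 2 fixes the assumptions. Section 3 shows that the algorithm of [14] can stall. The lower bounds are proved in Section 4 and the matching upper bounds in Section 5. Section 6 discusses their scope.

## 2. Assumptions and Notation.

Let $B=\{i:x_i^*>0\}$ and $N=\{i:x_i^*=0\}$. We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, $v_-=\min(v,0)$, and $w^+=(x^+,\lambda^+,z^+)=w+\Delta w$. The best residual along the step is

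$$\mu_{\rm best}(w)=\inf_{\alpha\in\mathbb R}\mu(w+\alpha\Delta w).$$

The following assumptions are those of [14], with Lipschitz continuity added in A.1.

**A.1** The functions $f$ and $g$ have Lipschitz continuous second derivatives near $x^*$.

**A.2** The set $\mathcal S$ is nonempty.

**A.3** Some point of $\mathcal S$ has $z_N>0$.

**A.4** The Hessian $\nabla^2_{xx}\ell(w)$ is positive definite on $\{d:\nabla g(x^*)^Td=0,\ d_N=0\}$, uniformly for $w\in\mathcal S$.

**A.5** The MFCQ holds: $\nabla g(x^*)$ has full column rank, and $\nabla g(x^*)^Td=0$ for some $d$ with $d_N>0$.

All our examples satisfy A.1–A.5. The upper bounds need only A.1 and the standard second-order sufficient condition at one point $\bar w=(x^*,\bar\lambda,\bar z)\in\mathcal S$:

$$d^T\nabla^2_{xx}\ell(\bar w)d>0\quad\text{for all } d\ne0\text{ with }\nabla g(x^*)^Td=0,\ d_N\ge0,\ \bar z^Td=0.\tag{2.1}$$

Under A.1–A.5, the set $\mathcal S$ is compact [14, Lemma 2.1], and (2.1) holds at each of its points. Indeed, for $d$ as in (2.1), $z^Td=\nabla f(x^*)^Td=0$ for every multiplier $z$, so A.3 forces $d_N=0$.

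We use two known results. The first is an error bound; see Hager and Gowda [6, Lemma 2] and Izmailov and Solodov [8, Section 1.3].

**LEMMA 2.1.** *If A.1 and (2.1) hold, then $\operatorname{dist}(w,\mathcal S)=\mathcal O(\mu(w))$ for $w$ near $\bar w$.*

The second is the bound on scaled projections of Stewart [11] and Todd [12].

**LEMMA 2.2.** *Let $L$ be a fixed subspace. For a positive diagonal matrix $D$, let $\Pi$ be the projector onto $L$ that is orthogonal in the inner product $u^TDv$, so that $D\Pi=\Pi^TD$. Then $\|\Pi\|$ is bounded independently of $D$.*

## 3. Stalling of the Stabilized Method.

Algorithm 3.1 of [14] computes the step from (1.3) and (1.4), where

$$\chi_1\mu\le\mu_{\min}\le\chi_2\mu,\qquad0\le\mu_c\le C\mu^2\tag{3.1}$$

for positive constants $\chi_1,\chi_2,C$. It accepts the unit step only if $\|(x^+,z^+)_-\|\le\mu^\sigma$, where $\sigma\in(1,2)$. Otherwise it takes a step length in $(0,1)$ that keeps $(x,z)$ positive. We apply it to

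$$\min x_3,\quad\text{subject to } x_1+2x_2-x_3=0,\ x\ge0.\tag{3.2}$$

Here $x^*=0$, and the multipliers are $z=(\lambda,2\lambda,1-\lambda)$ for $\lambda\in[0,1]$. Assumption A.4 is vacuous, and A.5 holds with $d=(1,1,3)$.

**THEOREM 3.1.** *Fix $\chi_1,\chi_2,C,\sigma$, and let $\theta=\min(1,\chi_1)/4$. Let $w(t)$ be the point with $x=0$, $\lambda=0$, $z=(\theta t,0,1+t)$. There is $\varepsilon>0$ such that, for all small $t>0$, every run of the algorithm on (3.2) that starts with $(x,z)>0$ within distance $\varepsilon t$ of $w(t)$ converges to a point that is not a KKT point.*

*Proof.* Let $U$ be the closed ball of radius $\theta t/10$ about $w(t)$. We have $\mu(w(t))=t\sqrt{1+\theta^2}$, and $\mu$ is Lipschitz with constant $4$. Hence $t/2\le\mu\le2t$ on $U$.

Take $w\in U$ with $(x,z)>0$. Since $\mu_{\min}\ge2\theta t$, formula (1.4) replaces $x_1,x_2,x_3,z_1,z_2$ by $\mu_{\min}$, and for small $t$ it leaves $z_3$ unchanged. The step therefore satisfies $z^+=(\lambda^+,2\lambda^+,1-\lambda^+)$, $x_1^++2x_2^+=x_3^+$, and

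$$x_i^++z_i^+=y_i\stackrel{\rm def}=x_i+z_i+\frac{\mu_c-x_iz_i}{\mu_{\min}}\quad(i=1,2),\qquad z_3x_3^+=\mu_c+\mu_{\min}(\lambda^++z_3-1).$$

In particular, $5\lambda^++x_3^+=y_1+2y_2=\mathcal O(t)$. It follows that $\lambda^+=\mathcal O(t)$, $x_3^+=\mathcal O(t^2)$, and $\|\Delta w\|\le Kt$, where $K$ depends only on the constants in (3.1).

With $\beta=\mu_c/\mu_{\min}\ge0$, we have $y_1\ge z_1+\beta\ge0.9\theta t+\beta$ and $y_2\le0.2\theta t+\beta$. Thus, for small $t$,

$$\Delta x_2\le x_2^+=(y_2-2y_1+2x_3^+)/5\le-\theta t/4.$$

Since $\theta t/4>(2t)^\sigma$ for small $t$, the unit step is rejected, and the next iterate is positive. As long as the iterates lie in $U$, we have

$$\|w^{k+1}-w^k\|\le(4K/\theta)(x_2^k-x_2^{k+1}),$$

so their path has length at most $(4K/\theta)\varepsilon t$. Choose $\varepsilon$ with $(1+4K/\theta)\varepsilon\le\theta/10$. By induction the iterates stay in $U$, and they converge to a point where $\mu\ge t/2$. □

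These starting points fill a fixed positive fraction of every small ball about $w(0)\in\mathcal S$.

## 4. Lower Bounds for Diagonal Stabilization.

We specify our examples through their multiplier sets. Lemma 4.1 shows that the new multiplier is a weighted projection of a target chosen by the rule, and Lemma 4.2 disposes of the step length. Theorems 4.3 and 4.4 are the two lower bounds.

Call an affine set $\mathcal A=c+L$ *admissible* if it contains a positive vector and its intersection with the nonnegative orthant is bounded. Let $A$ be a matrix whose rows form an orthonormal basis of the subspace $L$, and consider

$$\min c^Tx,\quad\text{subject to } Ax=0,\ x\ge0.\tag{4.1}$$

At $x^*=0$ the multipliers $z$ are the nonnegative points of $\mathcal A$. Since $L$ contains no nonzero nonnegative vector, Gordan's theorem gives a positive vector in $L^\perp$. Hence A.1–A.5 hold. We write $\zeta=c+A^T\lambda$, so that $\nabla_x\ell=\zeta-z$. Choosing $\lambda$ is the same as choosing $\zeta\in\mathcal A$.

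**LEMMA 4.1.** *For problem (4.1), the system (1.3) has a unique solution, and*

$$z^+\in\mathcal A,\qquad D(y-z^+)\in L^\perp,\tag{4.2}$$

*where the weights $D=\operatorname{diag}(d_i)$ and targets $y_i$ are given by*

$$d_i=\tilde x_i/\tilde z_i+\delta,\qquad d_iy_i=x_i+(h_i+\tilde x_iz_i)/\tilde z_i+\delta\zeta_i.$$

*Proof.* The first block row gives $z^+=\zeta+A^T\Delta\lambda$, so $\Delta\lambda=A(z^+-\zeta)$. The second then gives $A(x^+-\delta(z^+-\zeta))=0$, and the third gives $x^+-\delta(z^+-\zeta)=D(y-z^+)$. The resulting equation for $\Delta\lambda$ has the positive definite matrix $ADA^T$. □

**LEMMA 4.2.** *Suppose that $(\nabla_x\ell)_N$ is an affine function of $w$. Let $t>0$, and let $w$ satisfy $z_N\ge te$ and $\|(\nabla_x\ell)_N\|\ge2t$. If $\mu(w+\alpha\Delta w)\le\eta t$ with $\eta\le1$, then $\alpha\ge1/2$ and $z_N^+\ge-3\eta z_N$.*

*Proof.* The step multiplies $(\nabla_x\ell)_N$ by $1-\alpha$, so $|1-\alpha|\le\eta/2$. By (1.2), we also have $(1-\alpha)z_N+\alpha z_N^+\ge-\eta te\ge-\eta z_N$. Thus $\alpha z_N^+\ge-\frac32\eta z_N$. □

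The idea of the next proof is as follows. A fast rule must nearly annihilate multipliers of size $\mu$ and must keep those of size $1$. We construct a problem on which the ratio of target to current value can grow by at most a factor of $110$ when the current value grows by a factor of $M$, where $M$ is as large as we please.

**THEOREM 4.3.** *For every $p>1$ there is a linear program in $16$ variables, satisfying A.1–A.5, with the following property. For every componentwise rule there is a sequence of points $w$ with $(x,z)>0$ along which*

$$\operatorname{dist}(w,\mathcal S)\to0\qquad\text{and}\qquad\mu_{\rm best}(w)/\mu(w)^p\to\infty.$$

*Proof.* The argument has four parts.

*(A) Defining the problem.* Fix $M\ge2$ with $M^{p-1}>110$. Write a vector of $\mathbb R^{16}$ as $(u^1,u^2,u^3,u^4,v,s)$, with $u^j,v\in\mathbb R^3$ and $s\in\mathbb R$. We call each $u^j$ a *cell*, and we set $F(u)=(u_2+4u_3)/5$. Define $\mathcal A$ by

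$$u_1^j-2u_2^j+u_3^j=0,\quad j=1,\dots,4,\tag{4.3a}$$

$$F(u^2)=MF(u^1),\qquad F(u^3)=1,\tag{4.3b}$$

$$14F(u^4)+10v_1+5v_2-v_3=0,\tag{4.3c}$$

$$3F(u^1)+3F(u^2)+e^Tv+s=8.\tag{4.3d}$$

For a nonnegative solution, (4.3b)–(4.3d) bound $v$, $s$, and all $F(u^j)$, and then (4.3a) bounds the cells. For small $\varepsilon>0$, a positive solution is given by $u^1=u^4=\varepsilon e$, $u^2=M\varepsilon e$, $u^3=e$, and $v=\varepsilon(1,1,29)$, with $s$ taken from (4.3d). So $\mathcal A$ is admissible, and we use the corresponding problem (4.1). The space $L^\perp$ is spanned by the coefficient vectors of (4.3).

*(B) Choosing test points.* Let $K\ge1$ be an integer and $t=M^{-K}$. For $k=0,\dots,K-1$, define a point $w^{(k)}$ by

$$\zeta=\big(M^kte,\ M^{k+1}te,\ e,\ te,\ -te,\ 8+3t-3(1+M)M^kt\big)\in\mathcal A,\qquad z=|\zeta|,\qquad x=te.$$

The last entry of $\zeta$ is at least $2+3t$. Setting the parts $u^4$ and $v$ to zero and lowering $s$ by $3t$ gives a multiplier, so $\operatorname{dist}(w^{(k)},\mathcal S)=\mathcal O(t)$.

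At each test point we have $z\ge te$ and

$$\|\nabla_x\ell\|=\sqrt{12}\,t,\quad g=tAe,\quad\min(x,z)=te,\quad x^Tz=t(11+9t).$$

Thus $\mu$ and $x^Tz$ do not depend on $k$, and $\mu\le7t$.

Say that a cell is at *level* $\tau$ if its part of $z$ is $\tau e$. All its components then have $(x_i,z_i,(\nabla_x\ell)_i)=(t,\tau,0)$. Because the rule is componentwise, they share one weight and one target $y(\tau)$ in Lemma 4.1, and these values are the same at all $K$ test points. The three components of $v$ also share one weight and one target.

Suppose that $\mu_{\rm best}(w^{(k)})<\eta t$ for all $k$, where $\eta\le1$. Lemma 4.2 gives

$$z^+\ge-3\eta z\quad\text{at every test point.}\tag{4.4}$$

From now on, $u^j$ and $v$ denote the parts of $z^+$.

*(C) Comparing a cell with its target.* Let $u=u^j$ belong to a cell at level $\tau$. The cell enters (4.3) only through the vectors $(1,-2,1)$ and $(0,1,4)$. By (4.2) and the equality of the weights, $y(\tau)e-u$ lies in their span, so it is orthogonal to $(9,4,-1)$. Using $u_2=(u_1+u_3)/2$, we obtain

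$$y(\tau)=\frac{11u_1+u_3}{12},\qquad F(u)=\frac{u_1+9u_3}{10}.$$

Set $Y(\tau)=y(\tau)/\tau+3\eta$ and $W_j=F(u^j)/\tau+3\eta$. These numbers are the corresponding convex combinations of $u_1/\tau+3\eta$ and $u_3/\tau+3\eta$, both of which are nonnegative by (4.4). Comparing coefficients gives

$$Y(\tau)\le10W_j,\qquad W_j\le11Y(\tau).\tag{4.5}$$

*(D) Linking the levels.* By (4.2), the vector $v$ lies in the span of $e$ and $(10,5,-1)$. The identity

$$(10v_1+5v_2-v_3)/14=(4v_1+v_2)/5$$

holds for these two vectors, hence for $v$. From (4.3c) and (4.4) we get $F(u^4)\le3\eta t$. Therefore $W_4\le6\eta$, and $Y(t)\le60\eta$.

At the test point $w^{(k)}$, equation (4.3b) gives $W_2=W_1$ and $W_3\ge1$. By (4.5),

$$Y(M^{k+1}t)\le110\,Y(M^kt),\qquad Y(1)\ge1/11.$$

Combining these inequalities for $k=0,\dots,K-1$ yields $\eta\ge110^{-K}/660$. Hence some test point has $\mu_{\rm best}\ge110^{-K}t/660$, and at that point

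$$\frac{\mu_{\rm best}}{\mu^p}\ge\frac1{660\cdot7^p}\left(\frac{M^{p-1}}{110}\right)^K.$$

Letting $K\to\infty$ completes the proof. □

The problem in Theorem 4.3 is chosen before the rule, so tuning the rule to the problem does not help.

For residual-based rules the obstruction involves curvature. A quadratic estimate forces the multipliers to move by only $\mathcal O(\mu)$ on one problem. The rule cannot distinguish this problem from others that require a much longer move.

**THEOREM 4.4.** *There is a problem $P_0$ with the following property. Suppose that a residual-based rule satisfies $\mu_{\rm best}(w)\le\kappa\mu(w)^2$ on $P_0$, for some $\kappa$ and all $w$ near $\mathcal S$ with $(x,z)>0$. Then there is a second problem on which*

$$\mu_{\rm best}(w)\ge\mu(w)/1800$$

*at points with $(x,z)>0$ arbitrarily close to its solution set. Both problems have $10$ variables and quadratic $f$ and $g$, and both satisfy A.1–A.5.*

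*Proof.* *(A) Defining the problems.* Let $x=(x',x'')\in\mathbb R^5\times\mathbb R^5$, split $z=(z',z'')$ in the same way, and put $u=x''-e$ and $v_i=x_i'+u_i^2/2$. For an admissible $\mathcal A\subset\mathbb R^5$, consider

$$\min c^Tv+\tfrac12\|u\|^2,\quad\text{subject to } Av=0,\ x\ge0.\tag{4.6}$$

With $\zeta=c+A^T\lambda$, we have

$$\nabla_{x'}\ell=\zeta-z',\qquad(\nabla_{x''}\ell)_i=(1+\zeta_i)u_i-z_i''.$$

At $x^*=(0,e)$, the multipliers have $z''=0$ and $z'=\zeta\ge0$. The $x''$ block of the Hessian is $\operatorname{diag}(1+\zeta_i)$, which gives A.4. The other assumptions hold as for (4.1).

The problem $P_0$ uses $\mathcal A_0=\{\zeta:e^T\zeta=1\}$. Set $\kappa_1=36\kappa+1$ and $R=400\kappa_1$. Let $a=(a_1,a_2,a_3,59R,0)$, where $(a_1,a_2,a_3)$ is a permutation of $(40,20,-1)$. The six problems $P_a$ use $\{\zeta\in\mathcal A_0:a^T\zeta=0\}$. These sets are admissible because $a$ has entries of both signs.

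*(B) Choosing a common test point.* For small $t>0$, take

$$\zeta=(Rt,Rt,Rt,-t,1-(3R-1)t),\quad x'=u=te,\quad z'=|\zeta|,\quad z''=t(e+\zeta).$$

This defines a point with $(x,z)>0$ for each of the seven problems, and it approaches the solution set as $t\to0$. In each problem, $g=0$, $\nabla_{x''}\ell=0$, $\|\nabla_{x'}\ell\|=2t$, and $\mu\le6t$. The data $(x,z,\nabla_x\ell,\mu)$ are the same in all seven, so the rule selects the same coefficients.

Let $\Delta\zeta=A^T\Delta\lambda$ and $\zeta^+=\zeta+\Delta\zeta$. The first block row of (1.3) reads

$$z'+\Delta z'=\zeta^+,\qquad(1+\zeta_i)\Delta u_i+t\Delta\zeta_i-\Delta z_i''=0.\tag{4.7}$$

Together with the third block row, this makes $\Delta x_i'$ and $\Delta u_i$ strictly decreasing affine functions of $\zeta_i^+$. The second block row is $A(v+\Delta x'+t\Delta u-\delta\Delta\zeta)=0$. As in Lemma 4.1, the step is unique and

$$\zeta^+\in\mathcal A,\qquad D(y-\zeta^+)\in L^\perp,\tag{4.8}$$

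where the positive diagonal matrix $D$ and the vector $y$ are common to the seven problems.

*(C) Bounding the step on $P_0$.* Let $\bar y$ be the value of $\zeta^+$ for $P_0$. By hypothesis, there is $\alpha$ such that $\hat w=w+\alpha\Delta w$ has $\mu(\hat w)\le\nu=\kappa_1t^2$. Lemma 4.2 gives $\alpha\ge1/2$ and $\bar y_4\ge-3\kappa_1t^2$.

Hats denote values at $\hat w$. We have $\hat\zeta_i\ge-2\nu$, $\hat z_i''\ge-\nu$, and $|(1+\hat\zeta_i)\hat u_i-\hat z_i''|\le\nu$. For small $t$, it follows that $\hat u_i\ge-4\nu$, so $\hat x_i''>\nu$. Then $|\hat z_i''|\le\nu$ by (1.2), and thus $|\hat u_i|\le4\nu$. Since $u_i=t$, we conclude that $|\alpha\Delta u_i|\ge t/2$.

By (4.7), $(\nabla_{x''}\ell(\hat w))_i=\alpha^2\Delta\zeta_i\Delta u_i$, and this number is at most $\nu$ in absolute value. Therefore

$$|\bar y_i-\zeta_i|=|\Delta\zeta_i|\le4\kappa_1t=Rt/100.\tag{4.9}$$

Together with the bound on $\bar y_4$, this gives $a^T\bar y>0$ for small $t$ and all six vectors $a$.

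*(D) Finding a problem on which the step fails.* Relabel the first three indices so that $d_1\le d_2\le d_3$, and take the problem $P_a$ with $(a_1,a_2,a_3)=(40,20,-1)$. Subtracting (4.8) for $P_0$ from (4.8) for $P_a$ shows that $D(\bar y-\zeta^+)\in\operatorname{span}\{e,a\}$. Since $e^T(\bar y-\zeta^+)=0$, there is a scalar $\xi$ with

$$\zeta_i^+=\bar y_i+\frac{\xi(\bar a-a_i)}{d_i},\qquad\bar a=\frac{\sum_ja_j/d_j}{\sum_j1/d_j}\ge-1.$$

From $a^T\zeta^+=0$ we get $a^T\bar y=\xi\sum_j(a_j-\bar a)^2/d_j$, so $\xi>0$. For $i\le3$, put $s_i=\zeta_i^+/(Rt)$ and $q_i=\xi/(Rtd_i)$. Then $q_1\ge q_2\ge q_3>0$, and by (4.9),

$$|s_i-1-q_i(\bar a-a_i)|\le0.01.$$

Suppose that $\zeta^+\ge-z'/100$. Then $s_1\ge-0.01$ and $40s_1+20s_2-s_3=-59\zeta_4^+/t\le0.59$. Hence

$$20s_2-s_3\le0.99.\tag{4.10}$$

If $\bar a\ge30$, then $20s_2-s_3\ge18+q_2(19\bar a-401)>18$, contradicting (4.10). If $\bar a<30$, the bound on $s_1$ gives $q_1\le1.02/(40-\bar a)\le0.102$. Consequently

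$$s_3\le1.01+31(0.102)<4.2,\qquad s_2\ge0.99-1.02\cdot\tfrac{21}{41}>0.46,$$

which again contradicts (4.10).

So $\zeta^+\ge-z'/100$ fails, and Lemma 4.2 gives $\mu_{\rm best}\ge t/300\ge\mu/1800$. One of the six problems $P_a$ is selected for a sequence of values $t\to0$, and it has the required property. □

## 5. Rules That Attain the Bounds.

In this section we assume only A.1 and (2.1). The constants implied by $\mathcal O(\cdot)$ depend only on the problem and on $\bar w$. We consider points $w$ near $\bar w$ with $\mu>0$. By (1.2) and Lemma 2.1,

$$x-x^*=\mathcal O(\mu),\quad z\ge-\mu e,\quad\|z_B\|\le\mu,\quad B=\{i:x_i>\sqrt\mu\}.\tag{5.1}$$

The last relation is the identification technique of Facchinei, Fischer, and Kanzow [2]. Both of our rules take the last block row of (1.3) to be

$$\begin{aligned}\mu\Delta x_i+\Delta z_i&=-z_i&&\text{if } x_i>\sqrt\mu,\\ \Delta x_i+d_i\Delta z_i&=-x_i+d_i(y_i-z_i)&&\text{otherwise.}\end{aligned}\tag{5.2}$$

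They differ in the choice of $\delta$, $d_i$, and $y_i$.

**RULE 5.1 (Gap Rule).** Given $\Gamma\ge2$:

1. Find the least $j\in\{0,\dots,n\}$ such that no $z_i$ lies in $(\Gamma^j\mu,\Gamma^{j+1}\mu]$.
2. Set $\rho=\Gamma^j\mu$ and $\delta=\mu$.
3. Set $(d_i,y_i)=(\mu,z_i)$ if $z_i>\rho$, and $(d_i,y_i)=(1/\Gamma,0)$ otherwise.

The index $j$ exists because the $n+1$ intervals are disjoint.

**RULE 5.2 (Averaged Rule).** Given $\beta\in(0,1/2]$:

1. Let $\theta(s)=\min(1,s/\sqrt\mu)^\beta$ and $s_i=\max(z_i,\mu)$.
2. Set $y_i=s_i\theta(s_i)$, $d_i=\mu^{3/2}/y_i$, and $\delta=\mu^{3/2}$.

For the analysis, let $\pi=(\lambda,z_N)$, with its last components indexed by $i\in N$. Let $G=[\nabla g(x),\,-I_N]$, where $I_N$ consists of the columns of the identity indexed by $N$, and let $G_*$ be the value of $G$ at $x^*$. The multipliers without sign constraints form the affine set

$$\mathcal M=\{\pi:\nabla f(x^*)+G_*\pi=0\}.$$

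**LEMMA 5.3.** *If $Q\subset N$ and $\bar z_Q=0$, there is $\pi^Q\in\mathcal M$ that vanishes on $Q$ and satisfies $\pi^Q-\pi=\mathcal O(\mu+\|z_Q\|)$.*

*Proof.* The linear equations required of $\pi^Q$ are consistent, since $(\bar\lambda,\bar z_N)$ satisfies them. By (5.1), their residual at $\pi$ is $\mathcal O(\mu+\|z_Q\|)$. The distance to the solution set of a consistent linear system is at most a constant times the residual, and there are finitely many sets $Q$. □

The next lemma estimates the step for general weights and targets.

**LEMMA 5.4.** *There is $\epsilon>0$ with the following property. Let $\|w-\bar w\|\le\epsilon$, and let $D=\operatorname{diag}(\delta e,d_N)$ have positive diagonal entries whose extremes satisfy $d_{\max}+\mu^2/d_{\min}\le\epsilon$. Let $\hat\pi\in\mathcal M$ and $b=(\lambda,y_N)-\hat\pi$, and suppose that*

$$E\stackrel{\rm def}=\mu\big(\mu+\|\hat\pi-\pi\|+\|b\|\big)+\|Db\|+\mu^3/d_{\min}\le\mu.$$

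*Then the system (1.3), (5.2) is nonsingular, and*

$$\Delta w=\mathcal O(E/\mu),\qquad\mu(w^+)\le\|(z_N^+)_-\|+\mathcal O(E).\tag{5.3}$$

*Moreover, for every splitting $b=b'+b''$ and every $i\in N$,*

$$z_i^+=\hat\pi_i+\mathcal O\big(E+\|b''\|+(\|Db'\|+\mu^2)/d_i\big).\tag{5.4}$$

*Proof.* *(A) Rewriting the system.* Eliminate $z_B^+=-\mu\Delta x_B$. Let $H$ be $\nabla^2_{xx}\ell(w)$ with $\mu$ added to the diagonal entries indexed by $B$. In the unknowns $\xi=x^+-x^*$ and $q=\pi^+-\hat\pi$, the system becomes

$$H\xi+Gq=r_1,\qquad G^T\xi-D(q-b)=r_2,\tag{5.5}$$

where

$$r_1=H(x-x^*)-\nabla f(x)-G\hat\pi,\qquad r_2=G^T(x-x^*)-(g(x),-x_N).$$

Taylor's theorem and (5.1) give $r_1=\mathcal O(\mu^2+\mu\|\hat\pi-\pi\|)$ and $r_2=\mathcal O(\mu^2)$. Also $G-G_*=\mathcal O(\mu)$.

Let $\Pi$ be the projector of Lemma 2.2 for $L=\ker G_*$, and let $q_1$ be the Euclidean projection of $q$ onto $L^\perp$. Put $r_3=(G-G_*)^T\xi-r_2$, so that

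$$D(q-b)=G_*^T\xi+r_3.\tag{5.6}$$

Multiply (5.6) by $\Pi D^{-1}=D^{-1}\Pi^T$. Since $G_*\Pi=0$ and $(I-\Pi)q=(I-\Pi)q_1$, we obtain

$$q=\Pi b+(I-\Pi)q_1+D^{-1}\Pi^Tr_3.\tag{5.7}$$

*(B) Estimating the solution.* The condition on $D$ implies $\mu\le\epsilon$. Define

$$V=\|\xi\|+\|q_1\|,\qquad E_0=\|r_1\|+\|Db\|+\mu\|b\|+(1+\mu/d_{\min})\|r_2\|.$$

From (5.7) and Lemma 2.2, we have $\mu\|q\|=\mathcal O(E_0+\epsilon V)$. Substituting (5.7) in (5.6) and using $D\Pi b=\Pi^TDb$ gives $\|G_*^T\xi\|=\mathcal O(E_0+\epsilon V)$.

By (2.1), $H$ is uniformly positive definite on $\ker G_*^T$. Projecting the first equation of (5.5) onto this subspace gives

$$\|\xi\|=\mathcal O(\|G_*^T\xi\|+\|r_1\|+\mu\|q\|).$$

The same equation gives $\|q_1\|=\mathcal O(\|G_*q\|)=\mathcal O(\|\xi\|+\|r_1\|+\mu\|q\|)$. Hence $V=\mathcal O(E_0+\epsilon V)$, and for small $\epsilon$,

$$V+\mu\|q\|=\mathcal O(E_0).$$

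This argument applies to any solution of (5.5), with arbitrary data $r_1,r_2,b$. Taking zero data proves nonsingularity. For the actual data, $E_0=\mathcal O(E)$.

*(C) Estimating the new residual.* Since $\mu^2\le E\le\mu$, we have $\Delta x=\mathcal O(\mu)$, $\Delta w=\mathcal O(E/\mu)$, and $r_3=\mathcal O(\mu^2)$. Formula (5.4) follows from (5.7), because $\Pi b=D^{-1}\Pi^TDb'+\Pi b''$.

Taylor's theorem gives

$$\nabla_x\ell(w^+)=\mathcal O(\|\Delta x\|\,\|\Delta w\|)=\mathcal O(E),\qquad g(x^+)=\mathcal O(\|\xi\|)=\mathcal O(E).$$

Finally, $x_B^+>0$, $z_B^+=\mathcal O(\mu^2)$, and $x_N^+=\mathcal O(E)$. These estimates give (5.3). □

It remains to control the negative part of $z_N^+$ for each rule.

**LEMMA 5.5.** *There are positive constants $\bar\Gamma,\epsilon,\kappa$ such that, if $\Gamma\ge\bar\Gamma$, $\|w-\bar w\|\le\epsilon$, and $\Gamma^{n+1}\mu\le\epsilon$, then Rule 5.1 defines a unique step, and*

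$$\|\Delta w\|\le\kappa\Gamma^n\mu,\qquad\mu(w^+)\le\kappa\Gamma^{n+1}\mu^2.$$

*Proof.* Let $Q=\{i\in N:z_i\le\rho\}$. Since $\mu\le\rho\le\Gamma^n\mu\le\epsilon$, we have $\bar z_Q=0$ for small $\epsilon$. Take $\hat\pi=\pi^Q$. Then $\hat\pi-\pi$ and $b$ are $\mathcal O(\rho)$. Moreover $b$ vanishes on $Q$, so $Db=\mu b$.

All weights lie in $[\mu,1/\Gamma]$. Hence $E=\mathcal O(\mu\rho)$, and Lemma 5.4 applies when $\bar\Gamma$ is large and $\epsilon$ is small. It gives $\Delta w=\mathcal O(\rho)$, with a constant independent of $\Gamma$.

For $i\in N\setminus Q$, the gap gives $z_i>\Gamma\rho$, so $z_i^+>0$ if $\bar\Gamma$ is large. For $i\in Q$, formula (5.4) with $b'=b$ gives $z_i^+=\mathcal O(\Gamma\mu\rho)$. By (5.3), $\mu(w^+)=\mathcal O(\Gamma\mu\rho)$. □

A componentwise rule cannot locate a gap. Rule 5.2 instead averages over all thresholds below $\sqrt\mu$.

**LEMMA 5.6.** *There are positive constants $\bar\beta,\epsilon,\kappa$ such that, if $\beta\le\bar\beta$ and $\|w-\bar w\|\le\epsilon$, then Rule 5.2 defines a unique step, and $\mu(w^+)\le\kappa\mu^{1+\beta/2}$.*

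*Proof.* Put $y_0=\mu\theta(\mu)=\mu^{1+\beta/2}$, so that $\mu^{5/4}\le y_0\le y_i=\mathcal O(1)$. Then $d_{\max}\le\mu^{1/4}$ and $\mu^2/d_{\min}=\mathcal O(\sqrt\mu)$.

Let $T$ be a random variable in $(0,\sqrt\mu]$ with distribution function $\theta$, and let $Q(T)=\{i\in N:s_i\le T\}$. For small $\epsilon$, Lemma 5.3 applies to each $Q(T)$. Let $\hat\pi\in\mathcal M$ be the expectation of $\pi^{Q(T)}$. Then $\hat\pi-\pi$ and $b$ are $\mathcal O(\sqrt\mu)$.

Fix $i\in N$. If $T\ge s_i$, then $\pi_i^{Q(T)}=0$. If $T<s_i$, which has probability $\theta(s_i)$, then Lemma 5.3 and (5.1) give

$$\pi_i^{Q(T)}=s_i+\mathcal O\Big(\mu+\sum_{j\in Q(T)}s_j\Big).$$

Taking expectations yields

$$b_i=\mathcal O\Big(\mu\theta(s_i)+\sum_{j\in N:\,s_j<s_i}s_j\big(\theta(s_i)-\theta(s_j)\big)\Big).$$

For $s=rs_i$ with $0<r\le1$, we have $\theta(s)\ge r^\beta\theta(s_i)$, and so

$$s\big(\theta(s_i)-\theta(s)\big)\le y_i\,r(1-r^\beta)\le\beta y_i\,r\log(1/r)\le\beta y_i.$$

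Applying this with $s=s_j$ and with $s=\mu$ shows that $b_i=\mathcal O(\beta y_i+y_0)$. It follows that $\|Db\|$ and $E$ are $\mathcal O(\mu^{3/2})$, so Lemma 5.4 applies.

Split $b=b'+b''$ so that $b_i'=\mathcal O(\beta y_i)$ for $i\in N$ and $b''=\mathcal O(y_0)$, with the $\lambda$ components of $b$ placed in $b'$. Then $\|Db'\|=\mathcal O(\mu^{3/2}(\beta+\sqrt\mu))$. Since $\hat\pi_i=y_i-b_i$, formula (5.4) gives

$$z_i^+=y_i\big(1+\mathcal O(\beta+\sqrt\mu)\big)+\mathcal O(y_0).$$

For small $\bar\beta$ and $\epsilon$, the first term is positive. Thus $(z_N^+)_-=\mathcal O(y_0)$, and (5.3) completes the proof. □

The constants $\bar\beta$ and $\bar\Gamma$ depend on the problem, but the rules do not need to know them.

**THEOREM 5.7.** *Let A.1 hold, and let $\bar w\in\mathcal S$ satisfy (2.1). Let $\vartheta$ and $\omega$ be positive functions with $\vartheta(\mu)\to0$ and $\omega(\mu)\to\infty$ as $\mu\to0$. There are a constant $\kappa$ and a neighborhood $\mathcal U$ of $\bar w$ such that the following hold for all $w\in\mathcal U\setminus\mathcal S$.*

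*(i) Rule 5.2 with $\beta=\min(1/2,2\vartheta(\mu))$, which is componentwise, gives $\mu(w^+)\le\kappa\mu^{1+\vartheta(\mu)}$.*

*(ii) Rule 5.1 with $\Gamma=\max\{2,\min(\omega(\mu),\mu^{-1/2})^{1/(n+1)}\}$, which is residual-based, gives $\mu(w^+)\le\kappa\,\omega(\mu)\mu^2$.*

*(iii) Starting at $w^0=w$, apply Rule 5.1 with unit steps and the fixed value $\Gamma=\log(1/\mu(w^0))$. The iterates are well defined, and they either reach $\mathcal S$ or converge q-quadratically to a point of $\mathcal S$, with a constant that depends on $w^0$.*

*Under A.1–A.5, $\mathcal U$ can be taken to be a neighborhood of all of $\mathcal S$.*

*Proof.* As $w\to\bar w$, we have $\mu\to0$. Hence $\beta\to0$ in (i), while $\Gamma\to\infty$ and $\Gamma^{n+1}\mu\to0$ in (ii). Lemmas 5.6 and 5.5 give these two statements.

For (iii), write $\mu_k=\mu(w^k)$ and take the constants of Lemma 5.5. For $w^0$ close to $\bar w$,

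$$\Gamma\ge\bar\Gamma,\qquad\Gamma^{n+1}\mu_0\le\min\Big(\epsilon,\frac1{2\kappa}\Big),\qquad\|w^0-\bar w\|+2\kappa\Gamma^n\mu_0\le\epsilon.$$

By induction, the lemma applies at every iterate with $\mu_k>0$, and $\mu_{k+1}\le\mu_k/2$. The steps are summable, so the iterates converge to a point $w^\infty$, which lies in $\mathcal S$ by Lemma 2.1. Furthermore,

$$\|w^{k+1}-w^\infty\|\le2\kappa\Gamma^n\mu_{k+1}\le2\kappa^2\Gamma^{2n+1}\mu_k^2.$$

Since $\mu$ is locally Lipschitz, $\mu_k=\mathcal O(\|w^k-w^\infty\|)$, and the convergence is q-quadratic.

The last assertion follows by covering the compact set $\mathcal S$ with finitely many such neighborhoods. □

## 6. Discussion.

The restriction in [14] to strictly complementary neighborhoods cannot simply be dropped. Without it the algorithm can fail to converge to a KKT point, and no residual-based change of its coefficients restores (1.5) for all problems. Linear programming subproblems are nevertheless unnecessary for local quadratic convergence, since comparing the sizes of the multipliers is enough.

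Theorems 4.3 and 4.4 concern one-step estimates that are uniform near $\mathcal S$. They do not exclude a rule that takes some poor steps and then converges rapidly. Nor do they cover rules that inspect the constraint Jacobian when choosing the coefficients. The order of the quantifiers in both theorems is necessary. By Lemma 5.6, each fixed problem satisfying A.1–A.5 admits a componentwise rule of some order greater than one. By Lemma 5.5, it also admits a residual-based rule that satisfies (1.5).

The rules of Section 5 were designed to show sharpness. They do not keep $(x,z)$ positive, and the factor $\Gamma^{n+1}$ may make the guaranteed neighborhood very small. We have not studied their globalization or their numerical performance.
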